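# Exact Worst-Case Guarantees for Training Human-AI Teams One Component at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deferral system pairs an AI policy with a router that hands some instances to a human. Gao, Saar-Tsechansky and De-Arteaga show that optimizing the two jointly on observational data gives vanishing regret, whereas training the AI first may not. We determine how much of the joint guarantee survives when each class can be optimized exactly, but only on its own. We assume rewards in $[0,1]$, unconfounded data, accurate nuisance estimates, classes of bounded complexity, and that the two constant routers are allowed.

Training the AI first has worst-case regret $1/2$. Fitting the router first, by least squares on the human's rewards, lowers this to $1/4$. For teams drawn from the given classes, we find the exact guarantee at every performance level. Improving it is NP-hard, even for classes that can each be optimized in linear time. If ensembles are allowed, the exact guarantee on the loss (one minus the reward) with $m$ treatments is
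$$\min\Big\{mL^*,\ \sqrt{L^*},\ \frac{mL^*+m-1}{2m-1}\Big\},$$
where $L^*$ is the loss of the best team. Beating this curve with black-box optimizers takes a number of calls exponential in the complexity of the classes. All thresholds hold up to an arbitrarily small additive error.

## 1. Introduction

An organization that divides decisions between people and an algorithm has to settle what the algorithm should do and which instances it should receive. Each answer depends on the other. A firm making retention offers, for example, wants its algorithm to serve the customers whom its agents serve poorly. Which customers are worth automating depends in turn on what the algorithm has learned.

Gao et al. (2023) formulate this problem for observational data and propose to maximize a doubly robust estimate of the team's reward over all pairs of a router and a policy. They prove that the maximizer has regret $O_p(n^{-1/2})$. They also give an example in which *Predict-then-Collaborate* (PtC), which trains the AI first and the router second, misses the best team.

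Their guarantee concerns a global optimum over pairs. An organization is more likely to have one tool that optimizes policies and another that optimizes routers. It can call these repeatedly, change their objectives, and combine their outputs. We call such methods *modular*. They include PtC, alternating training, and boosting. This paper asks how far PtC can be improved within this family.

Table 1 gives the answer. Each entry bounds the gap between the loss $u$ of the returned team and the loss of any competing team from the given classes. One bound is in terms of $u$. The other is in terms of the fraction $b$ of instances that the competitor defers. The table uses
$$
G(u)=\begin{cases}u,&u\le 1/5,\\ \tfrac12\sqrt{u(1-u)},&1/5\le u\le 1/2,\\ u(1-u),&u\ge 1/2,\end{cases}
\qquad
g_m(u)=\min\Big\{u(1-u),\ \big(1-\tfrac1m\big)\min\{u,1-u\}\Big\}.
$$

| Method | Gap in terms of $u$ | Gap in terms of $b$ | Worst-case regret |
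|---|---|---|---|
| PtC, with or without further alternation | $\min\{u,1-u\}$ | $\min\{b,1-b\}$ | $1/2$ |
| Best modular method, output in the given classes | $G(u)$ | $b(1-b)$ | $1/4$ |
| Best modular method, any output | $g_m(u)$ | $g_m(b)$ | $1/4$ |

*Table 1. Guarantees under Assumptions 1–3 with polynomially many calls, up to an arbitrarily small error. Each entry is tight at every value of its argument.*

Our contributions are as follows.

- We propose *Collaborate-then-Predict*, which builds candidate routers from the human's rewards before any AI is trained. It attains the second row of Table 1, with statistical error of order $n^{-1/2}$ plus the nuisance bias (Theorem 1).
- We give a boosting method that attains the third row (Theorem 2). With two treatments, its loss is at most twice that of the best team, plus a vanishing term.
- We prove that improving the second row is NP-hard for explicit classes that are each easy to optimize (Theorem 3). This covers every polynomial-time method with output in those classes, including methods that attempt joint optimization.
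- We prove that no modular method improves the third row without exponentially many calls. This holds for every sample size, even when the human's policy is known and uniform (Theorem 4).

## 2. Background

Section 2.1 reviews the closest work and the ideas we borrow. Section 2.2 sets out the statistical model.

### 2.1. Deferral Collaboration

Joint training of a predictor and a router was developed for classification by Madras et al. (2018) and Wilder et al. (2020), and for logged decisions by Gao et al. (2021, 2023). Training methods include surrogate losses (Mozannar and Sontag 2020), alternation (Okati et al. 2021), and two-stage learning (Mao et al. 2023). Montreuil et al. (2026) discuss the loss caused by freezing the predictor.

Two results are closest to ours. Charusaie et al. (2022) bound the gap between staged and joint learning in terms of VC dimensions. They analyze one staged procedure, whereas our lower bounds cover all modular procedures. Mozannar et al. (2023) show that finding a linear classifier and linear router with error $1/2-\epsilon$ is NP-hard, even when a perfect pair exists. For halfspaces, however, optimizing a single component against general costs is already hard. We isolate the difficulty of coordinating two components that are each easy. To our knowledge, the thresholds in the last two rows of Table 1 are new.

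Our algorithms use the method of Frank and Wolfe (1956) and multiaccuracy boosting (Hébert-Johnson et al. 2018, Kim et al. 2019). Deriving decision guarantees from tests on forecast residuals follows Gopalan et al. (2022, 2023). Competing with a nonlinear class through linear approximations goes back to Kalai et al. (2008). The inequality $(1-d)a\ge\max\{0,a-d\}$ on $[0,1]^2$ is the bound of McCormick (1976), which also underlies the integer program of Mozannar et al. (2023). Our black-box model is in the spirit of Hazan and Koren (2016).

### 2.2. Policy Learning from Observational Data

We observe $n$ independent records $(X_i,T_i,Y_i)$ with a common law. The treatment $T_i\in\{0,\dots,m-1\}$, where $m\ge2$, is drawn from the human's policy $\pi_0(\cdot|X_i)$. Consulting the human costs $C(X)$. A *team* consists of a router $\phi:\mathcal X\to[0,1]$, which gives the probability of deferring, and a policy $\pi:\mathcal X\to\Delta^m$. The given classes are $\Phi$ and $\Pi$.

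**Assumption 1 (Data).** SUTVA, unconfoundedness and overlap hold. All potential outcomes, and the net reward $Y-C(X)$, lie in $[0,1]$.

Let $\mu(x,t)=\mathbb E[Y|X=x,T=t]$. The losses of a treatment, a policy and the human are
$$\ell_t=1-\mu(\cdot,t),\qquad \ell_\pi=\sum_t\pi(t|\cdot)\ell_t,\qquad \ell_H=\ell_{\pi_0}+C.$$
Write $\ell=(\ell_0,\dots,\ell_{m-1},\ell_H)\in[0,1]^{m+1}$. The team loss is
$$L(\phi,\pi)=\mathbb E[\phi\,\ell_H+(1-\phi)\ell_\pi],$$
which is one minus the team reward of Gao et al. (2023). Regret is $L(\phi,\pi)-L^*$, where $L^*=\inf_{\Phi\times\Pi}L$. The *deferral rate* of $\phi$ is $b=\mathbb E\phi(X)$.

**Assumption 2 (Classes).** The class $\Phi$ contains the constants $0$ and $1$. There is $\kappa\ge1$ such that $\mathbb E\sup_{g\in\mathcal G}\sum_{i\le k}Z_i\,g(x_i)\le\kappa\sqrt k$ for all $k$ and all $x_1,\dots,x_k$. Here the $Z_i$ are independent uniform signs, and $\mathcal G$ is either $\Phi$ or one of the classes $\Pi_t=\{\pi(t|\cdot):\pi\in\Pi\}$.

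For classes with at most $N$ members, one can take $\kappa=O(\sqrt{\log N})$. We take all suprema to be measurable.

**Assumption 3 (Nuisance models).** A reward model $f$ with values in $[0,1]$ and a behavior policy $\hat\pi_0\ge\eta>0$ have been fitted on independent data.

We condition on these models. The doubly robust loss scores (Dudík et al. 2014, Zhou et al. 2023) are
$$\Gamma_H=1-Y+C(X),\qquad \Gamma_t=1-f(X,t)-\frac{\mathbb 1[T=t]}{\hat\pi_0(t|X)}\big(Y-f(X,t)\big).$$
The score $\Gamma_H$ is unbiased for $\ell_H$, and the total bias is
$$\beta:=\mathbb E\big\|\mathbb E[\Gamma|X]-\ell\big\|_1=\mathbb E\sum_t|\mu(X,t)-f(X,t)|\,\Big|1-\frac{\pi_0(t|X)}{\hat\pi_0(t|X)}\Big|.$$
It is zero if either model is exact. By Cauchy–Schwarz, it is $o(n^{-1/2})$ under the product-rate condition of Gao et al. (2023). With $\mathbb P_n$ denoting the sample mean, their objective in loss form is
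$$L_n(\phi,\pi)=\mathbb P_n\Big[\phi\,\Gamma_H+(1-\phi)\sum_t\pi(t|X)\Gamma_t\Big].$$

## 3. Modular Learning of Complementary Policies

We first define modular methods, then develop two of them, and then state their guarantees. All proofs are in the Appendix.

### 3.1. Problem Statement

**Definition 1 (Modular algorithm).** A modular algorithm receives the data and may use randomness and unlimited computation. It accesses $\Pi$ and $\Phi$ only through *calls*.

- In a policy call, it submits any real-valued objective on policies and receives a minimizer over $\Pi$, which it can then evaluate at every $x$.
- Router calls are defined in the same way.
- Ties are broken by a fixed order that does not depend on the classes.

The algorithm may output any team. It is *proper* if it outputs a router and a policy that its calls returned.

Our lower bounds allow arbitrary objectives. Our algorithms use only *linear* calls, whose objectives have the form $\sum_i a_i\phi(X_i)$ or $\sum_{i,t}a_{it}\pi(t|X_i)$. These are ordinary cost-sensitive learning problems, and we assume their minima are attained.

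The following proposition gives the baseline.

**Proposition 1 (Predict-then-Collaborate).** *Under Assumptions 1 and 2, the loss $\hat L$ of PtC run on the population satisfies*
$$\hat L-L(\phi,\pi)\le\min\{\hat L,\,1-\hat L,\,b,\,1-b\}$$
*for every team in $\Phi\times\Pi$ with deferral rate $b$. For each $u\in(0,1)$, there are instances where $\hat L$ and $b$ are arbitrarily close to $u$ and the gap is arbitrarily close to $\min\{u,1-u\}$. On these instances, further alternating optimization leaves the team unchanged.*

### 3.2. Developing Modular Methods

Fix an accuracy $\epsilon\in(0,1)$ and set $\alpha=1/(2\lceil9/\epsilon\rceil)$, so that $\epsilon/20\le\alpha\le\epsilon/18$. The *grid* is $\{0,\alpha,2\alpha,\dots,1\}$. We write $\operatorname{clip}$ for projection onto $[0,1]$.

**Collaborate-then-Predict (CtP).** The human's performance is known before the AI's, so it can be used to choose the router. Let $z$ be the least-squares fit of the net reward $Y-C(X)$ over the convex hull of $\Phi$. At the population level, its first-order condition is $\mathbb E[(z-\phi)(\ell_H-1+z)]\le0$ for all $\phi\in\Phi$. Hence, for every policy $\pi$,
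$$L(z,\pi)-L(\phi,\pi)=\mathbb E[(z-\phi)(\ell_H-\ell_\pi)]\le\mathbb E[(z-\phi)(1-z-\ell_\pi)]\le\mathbb E[z(1-z)]\le\tfrac14 .$$
The second inequality is pointwise, and it suffices to check it for $\phi,\ell_\pi\in\{0,1\}$.

Thus a single router is within $1/4$ of optimal for all policies at once. One policy call, weighted by $1-z$, then gives a team with regret at most $1/4$.

To obtain the whole curve, we replace $1-z$ by each function in the following list:
$$\nu(z)=\operatorname{clip}(2c-z)\quad(c\text{ in the grid}),\qquad \nu(z)=c(1-z)\quad(c\ge\tfrac12\text{ in the grid}).$$

1. For each $\nu$, start from $z\equiv0$. Use a router call to maximize $\mathbb P_n[(z-\phi)(\Gamma_H-\nu(z))]$ over $\phi\in\Phi$. If the maximum exceeds $\alpha$, set $z\leftarrow(1-\alpha)z+\alpha\phi$ and repeat. Let $\mathcal Z$ contain the final routers and the constants $0$ and $1$.
2. For each $z\in\mathcal Z$, minimize $L_n(z,\cdot)$ by a policy call. Keep the pair $(\hat z,\hat\pi)$ with the smallest value.
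3. Minimize $L_n(\cdot,\hat\pi)$ by a router call, and return the resulting team $(\hat\phi,\hat\pi)$.

**Team Boosting.** The second method maintains a forecast $s(x)\in[0,1]^{m+1}$ of the loss vector and chooses the option with the smallest forecast. The difficulty is to check this choice against every team without searching over pairs. The next lemma supplies a test that contains no product of a router and a policy.

For a vector $s$, let $v$ be its smallest coordinate and $o(s)$ the first option attaining it. Let $w_t=v/s_t$, with $w_t=1$ if $s_t=0$. Put
$$A(v)=\min\{v,(m-1)(1-v)\},\qquad B(v)=\min\{1-v,(m-1)v\}.$$
For $\lambda,d\in[0,1]$ and $p\in\Delta^m$, define $\xi(s,\lambda;d,p)=e_{o(s)}-\zeta$. Here $e_o$ is a coordinate vector, $\zeta_H=d$, and
$$
\zeta_t=\lambda(1-d)\,\mathbb 1[v>1-\tfrac1m]+(1-\lambda)\begin{cases}p_t,&v\ge1/m,\\ w_t(p_t-d),&v<1/m.\end{cases}
$$

**Lemma 1 (Separable test).** *The vector $\xi$ is affine in $(d,p)$, with $\|\xi\|_\infty\le2$ and $\|\xi\|_2^2\le3m$. For all $s,\ell\in[0,1]^{m+1}$,*
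$$\ell_{o(s)}-\Big(d\,\ell_H+(1-d)\sum_tp_t\ell_t\Big)\le\lambda(1-d)A(v)+(1-\lambda)\,d\,B(v)+\langle\xi,\ell-s\rangle .$$

We let $\lambda$ depend on $v$ through one of the following weight functions:

- $\lambda^\circ(v)=1-\bar v$, where $\bar v$ is the point of $[1/m,1-1/m]$ nearest to $v$;
- $\lambda_0\equiv0$;
- $\lambda_c(v)=\min\{1,c^2/v\}$ for $c>0$ in the grid, with $\lambda_c(0)=1$.

The *tests* of a forecast $s(\cdot)$ are the two functions $\pm e_{o(s(x))}$ and all functions
$$x\mapsto\xi\big(s(x),\lambda(v(x));\phi(x),\pi(\cdot|x)\big),$$
where $\lambda$ is a weight function and $(\phi,\pi)\in\Phi\times\Pi$.

Split the data into $m^2/\alpha^2$ equal folds, and start with every coordinate of $s$ equal to $1/2$. Then repeat the following steps while folds remain.

1. On a fresh fold, find the test $\xi$ with the largest sample mean of $\langle\xi,\Gamma-s\rangle$. Since $\xi$ is affine in $(d,p)$, this takes one linear router call and one linear policy call per weight function.
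2. If the maximum is at most $6\alpha$, stop. Otherwise set $s\leftarrow\operatorname{clip}(s+\alpha\xi/m)$ coordinatewise.

The returned team chooses option $o(s(x))$ at $x$.

### 3.3. Regret Guarantees

Below, $K$ is a universal constant, $\delta\in(0,1)$, and $\hat L$ is the true loss of the returned team.

**Theorem 1 (Collaborate-then-Predict).** *Suppose Assumptions 1–3 hold, $\beta\le\epsilon/20$, and*
$$n\ge K\,\frac{m^2\kappa^2+\log(1/\delta)}{\eta^2\epsilon^2}.$$
*CtP is proper and makes $O(\epsilon^{-3})$ linear router calls and $O(\epsilon^{-1})$ linear policy calls. With probability at least $1-\delta$, every $(\phi,\pi)\in\Phi\times\Pi$, with deferral rate $b$, satisfies*
$$\hat L-L(\phi,\pi)\le\min\{G(\hat L),\,b(1-b)\}+\epsilon .$$

**Theorem 2 (Team Boosting).** *Suppose Assumptions 1–3 hold, $\beta\le\epsilon/20$, and*
$$n\ge Km^2\,\frac{m^2\kappa^2+\log(m/(\epsilon\delta))}{\eta^2\epsilon^4}.$$
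*Team Boosting makes $O(m^2\epsilon^{-3})$ linear calls. With probability at least $1-\delta$, every $(\phi,\pi)\in\Phi\times\Pi$, with deferral rate $b$, satisfies*
$$\hat L-L(\phi,\pi)\le\min\{g_m(\hat L),\,g_m(b)\}+\epsilon .$$

Neither call count depends on the size of the classes. Solving for $\hat L$ gives $\hat L\le\Psi(L^*+\epsilon)$ for CtP and $\hat L\le\Psi_m(L^*+\epsilon)$ for Team Boosting, where
$$
\Psi(L)=\begin{cases}\dfrac{1+8L+\sqrt{1+16L-16L^2}}{10},&L\le1/4,\\[4pt] \sqrt L,&L\ge1/4,\end{cases}
\qquad
\Psi_m(L)=\min\Big\{mL,\ \sqrt L,\ \frac{mL+m-1}{2m-1}\Big\}.
$$

## 4. The Best Teammate May Be Too Hard to Find

We now show that neither theorem can be improved at any point of its curve. The examples contain one policy and one router that fit together: the router defers exactly where the policy errs. Examined separately, each looks like the other members of its class. The next lemma shows that a modular algorithm is unlikely to encounter either one.

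**Lemma 2 (Hidden pair).** *Let $I$ denote an algorithm's data and random coins. Let $\Pi$ and $\Phi$ consist of fixed finite sets together with random members $\pi_1,\dots,\pi_N$ and $\phi_1,\dots,\phi_N$. Suppose that:*

- *$\pi_1,\dots,\pi_N$ are i.i.d. and jointly independent of $(I,\phi_1,\dots,\phi_{N-1})$;*
- *$\phi_1,\dots,\phi_N$ are i.i.d. and jointly independent of $(I,\pi_1,\dots,\pi_{N-1})$.*

*If a modular algorithm always makes at most $q$ calls, then with probability at least $1-2q/N$ its output is unchanged when $\pi_N$ and $\phi_N$ are omitted from the lists.*

For proper methods, the same obstacle occurs in explicit classes. Let $x=(i,j,h,a,a')$, where $i$ and $j$ identify segments, $h$ is a bit, and $a,a'\in\{0,1\}^R$ are features. We call the following classes *segmented stumps*.

- A router either is one of the constants $0,1$, or selects a feature $k(i)$ for each segment $i$ and defers when $a_{k(i)}=1$.
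- A policy selects a feature $k'(j)$ for each segment $j$ and assigns treatment $a'_{k'(j)}$.

A linear call to either class can be solved in linear time, one segment at a time.

**Theorem 3 (Limit for proper methods).** *Fix $m\ge2$ and $u\in(0,1)$. Let either (A) $\gamma=G(u)$ or (B) $\gamma=u(1-u)$, and let $0<\epsilon<\gamma/2$. Call a team* good *if its loss is at most $u-\gamma+\epsilon$ and, in case (B), its deferral rate is within $\epsilon$ of $u$. The following hold on finite instances satisfying Assumptions 1 and 2, with $C=0$ and a known $\pi_0\ge\epsilon/(4m)$.*

1. *For segmented stumps and an explicitly given population, it is NP-hard to distinguish instances with a good team in $\Phi\times\Pi$ from instances with $L^*\ge u-\epsilon$.*
2. *For all $n,N,q$ and every proper modular algorithm with at most $q$ calls, there is an instance with $|\Pi|,|\Phi|\le N+2$ that has a good team in $\Phi\times\Pi$ and on which $\Pr(\hat L\ge u-\epsilon)\ge1-2q/N-\epsilon$.*

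For fixed $m$ and $\epsilon$, CtP runs in polynomial time on the instances of part 1. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method that returns a team in $\Phi\times\Pi$ has a better worst-case curve for these classes.

Taking $u=1/5$ shows that a proper method can lose nearly $1/5$ when an almost perfect team exists. Ensembles remove that obstacle, but face the following one.

**Theorem 4 (Limit for all modular methods).** *Fix $m\ge2$, $u\in(0,1)$ and $\epsilon>0$. For all $n,N,q$ and every modular algorithm with at most $q$ calls, there is a finite instance satisfying Assumptions 1 and 2 with the following properties.*

1. *Outcomes are binary, $C=0$, the known human policy is $\pi_0\equiv1/m$, and $|\Pi|,|\Phi|\le N+m$.*
2. *Some team in $\Phi\times\Pi$ has loss at most $u-g_m(u)+\epsilon$ and deferral rate within $\epsilon$ of $u$.*
3. *$\Pr(\hat L\ge u-\epsilon)\ge1-2q/N-\epsilon$.*

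On these instances, the human alone has loss exactly $u$. The modular algorithm therefore gains essentially nothing over the human. Yet $\beta=0$ when the known propensities are used, so for fixed $m$ and $\epsilon$, minimizing $L_n$ jointly has regret at most $\epsilon$ with high probability from $O(\log N)$ records.

Beating the curve requires $\Omega(N)$ calls, which is exponential in $\kappa^2=O(\log N)$. This order is exact. An algorithm can list $\Pi$ with $O(N)$ calls that penalize policies already seen, and then minimize $\phi\mapsto\min_\pi L_n(\phi,\pi)$ in one router call.

## 5. Practical Managerial Insight

### 5.1. Allocate the Work Before Training the AI

When components are built in sequence, their order changes the worst-case regret by a factor of two. The router-first step uses only the rewards that humans obtained. It needs no counterfactual estimates, and its output can be reused if the policy class changes.

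### 5.2. Restricting the Form of the Team Has a Price

Suppose the best team has loss $0.01$. The worst-case loss is about $0.51$ for PtC and $0.22$ for the best proper modular method. With ensembles it falls to $0.10$ for ten or more treatments, and to $0.02$ for two treatments.

### 5.3. Gains from Rare Deferrals Can Be Hard to Capture

Gao et al. (2023) report sizable gains when only 3% or 7% of instances go to a human. Against a team with deferral rate $b$, the best standalone AI already has a gap of at most $b$. For $b\le1/2$, Theorems 2 and 4 show that modular training improves this guarantee to $b/2$ with two treatments. When $m\ge1/b$, it improves it only to $b(1-b)$.

## 6. Conclusions and Future Work

Separate optimizers for policies and routers can guarantee substantially more than Predict-then-Collaborate does. They cannot reproduce the guarantee of joint optimization with polynomially many calls. We have identified the exact worst-case boundary, both for teams from the given classes and for arbitrary teams.

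The results have several limitations.

- They are worst-case statements and make no claim about performance on any particular dataset.
- The loss $L^*$ includes unavoidable loss, so the multiplicative guarantee is most informative when good outcomes are usually attainable.
- The bounds in $b$ concern the competitor's deferral rate and do not limit that of the returned team.
- The lower bound for arbitrary outputs holds in the black-box model. We do not prove a computational counterpart for explicit classes.
- We have not optimized the sample size in Theorem 2.

## Appendix. Proofs

We begin with a standard deviation bound. Write $O=(X,T,Y)$.

**Lemma 3 (Uniform deviations).** *Let $F(O,y)$ be bounded in absolute value by $W$ and $W$-Lipschitz in $y\in[0,1]^j$ for the Euclidean norm, where $j\le m+1$. Let each coordinate of $g$ range over $\operatorname{conv}\Phi$ or over some $\Pi_t$. For $k$ records, with probability at least $1-\delta$,*
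$$\sup_g\big|(\mathbb P_k-\mathbb E)F(O,g(X))\big|\le W\,\frac{3(m+1)\kappa+\sqrt{2\log(2/\delta)}}{\sqrt k}.$$

*Proof.* Maurer (2016) proves that, for $W$-Lipschitz functions $F_i$ and independent uniform signs $Z_i$ and $Z_{il}$,
$$\mathbb E\sup_g\sum_iZ_iF_i(g(x_i))\le\sqrt2\,W\,\mathbb E\sup_g\sum_{i,l}Z_{il}\,g_l(x_i).$$
Taking a convex hull does not change the supremum of a linear function, so the right side is at most $\sqrt2W(m+1)\kappa\sqrt k$. By symmetrization, each one-sided deviation has expectation at most $3W(m+1)\kappa/\sqrt k$. McDiarmid's inequality with differences $2W/k$, applied to each side, completes the proof. ∎

Since $\eta\le1/m$, we also have
$$\|\Gamma-s\|_1\le m+1+1/\eta\le3/\eta\qquad\text{for all }s\in[0,1]^{m+1}.\tag{1}$$

### Proof of Proposition 1

PtC selects the best standalone policy and may then use either constant router. Hence $\hat L\le L(0,\pi)$ and $\hat L\le L(1,\pi)$ for every $\pi\in\Pi$. The four bounds follow from $L(\phi,\pi)\ge0$ and
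$$L(0,\pi)\le L(\phi,\pi)+b,\qquad L(1,\pi)\le L(\phi,\pi)+1-b,$$
$$L(0,\pi)+L(1,\pi)=L(\phi,\pi)+L(1-\phi,\pi)\le L(\phi,\pi)+1 .$$

For tightness, let $\gamma=\min\{u,1-u\}$, $\iota=\mathbb 1[u>1/2]$, $0<\sigma<\gamma$ and $C=0$. Take points $x_0,x_1,x_2$ with masses $\gamma+\sigma$, $\gamma-\sigma$ and $1-2\gamma$. For $t=0,1$, treatment $t$ has loss $0$ at $x_t$ and all other treatments have loss $1$ there. At $x_2$, every treatment has loss $\iota$.

The human chooses treatment $0$ with probability $1-\sigma$ and chooses uniformly otherwise. Let $\Pi$ consist of the $m$ constant treatments. Let $\Phi=\{0,1,\phi\}$, where $\phi$ takes the values $1,0,\iota$ at $x_0,x_1,x_2$.

Treatment $0$ is the unique best standalone policy, with loss $u-\sigma$. Its unique best router is $0$, because the human is strictly worse both overall and at $x_0$. PtC returns this pair, and alternation stays there. The router $\phi$ paired with treatment $1$ has loss at most $u-\gamma+\sigma$ and deferral rate $u+\sigma$. Let $\sigma\to0$. ∎

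### Proof of Theorem 1

*Number of calls.* Each $\nu$ is $1$-Lipschitz and maps $[0,1]$ into $[0,1]$. Consider the potential
$$\mathbb P_n\Big[\Gamma_Hz(X)-\int_0^{z(X)}\nu(y)\,dy\Big].$$
It starts at $0$ and is always at least $-1$. An update in step 1 changes it by at most
$$-\alpha\,\mathbb P_n[(z-\phi)(\Gamma_H-\nu(z))]+\alpha^2/2\le-\alpha^2/2 .$$
There are therefore at most $2/\alpha^2$ updates for each of the $O(1/\alpha)$ functions $\nu$.

*Passing to the population.* Apply Lemma 3 with $W=6/\eta$ to the summand of $L_n$, using (1). Apply it also to $(z-\phi)(\Gamma_H-\nu(z))$ for each of the two forms of $\nu$. In these applications, treat $c$ as a third coordinate, which is allowed because constant functions belong to $\operatorname{conv}\Phi$.

For large enough $K$, all three deviations are at most $\alpha$ with probability at least $1-\delta$. We work on this event. Since $\beta\le\alpha$, we have $|L_n-L|\le2\alpha$ on $\operatorname{conv}\Phi\times\Pi$. Moreover, the router $z$ produced for $\nu$ satisfies
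$$\mathbb E[(z-\phi)(\ell_H-\nu(z))]\le2\alpha\qquad\text{for all }\phi\in\Phi.\tag{2}$$

Because $L_n$ is affine in the router, $L_n(\hat\phi,\hat\pi)\le L_n(\hat z,\hat\pi)$. Thus $u:=\max\{\hat L-4\alpha,0\}$ satisfies
$$u\le L(z,\pi)\qquad\text{for all }z\in\mathcal Z,\ \pi\in\Pi.\tag{3}$$
Fix $(\phi,\pi)\in\Phi\times\Pi$. We will show that
$$u-L(\phi,\pi)\le\min\{G(u),\,b(1-b)\}+3\alpha.\tag{4}$$
The function $G$ is $1$-Lipschitz and $|\hat L-u|\le4\alpha$. Hence (4) implies the theorem with error $11\alpha\le\epsilon$.

*The first family.* Let $\nu=\operatorname{clip}(2c-z)$. Then $\nu\le(2c-z)^+$ and $1-\nu\le(2(1-c)-(1-z))^+$. It follows that $z\nu\le c^2$ and $(1-z)(1-\nu)\le(1-c)^2$. Therefore
$$(z-\phi)(\nu-\ell_\pi)\le c^2(1-\phi)(1-\ell_\pi)+(1-c)^2\phi\,\ell_\pi .$$
Indeed, both sides are affine in each of $\phi$ and $\ell_\pi$ separately. The corners $(0,0)$ and $(1,1)$ were just checked, and at the other two corners the left side is nonpositive.

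Combining this with (2) and (3) gives
$$u-L(\phi,\pi)\le\mathbb E[(z-\phi)(\ell_H-\ell_\pi)]\le c^2(1-y)+(1-c)^2y+2\alpha,$$
for both $y=b$ and $y=L(0,\pi)$. Note the identity
$$c^2(1-y)+(1-c)^2y=y(1-y)+(c-y)^2.\tag{5}$$
Choosing the grid point nearest to $y$ bounds the gap by $y(1-y)+3\alpha$.

The choice $y=b$ proves the second bound in (4). If $u\ge1/2$, then (3) gives $L(0,\pi)\ge u\ge1/2$, so the choice $y=L(0,\pi)$ proves the first bound. If $u\le1/5$, the first bound follows from $L(\phi,\pi)\ge0$.

*The second family.* It remains to treat $1/5\le u\le1/2$. Let $\nu=c(1-z)$ with $c\in[1/2,1]$. Using $(1-\phi)\ell_\pi\ge\nu(\ell_\pi-\phi)$ and then (2),
$$
\begin{aligned}
L(\phi,\pi)&\ge\mathbb E[\phi(\ell_H-\nu)+\nu\ell_\pi]\ge\mathbb E[z(\ell_H-\nu)+\nu\ell_\pi]-2\alpha\\
&=cL(z,\pi)+\mathbb E[(1-c)z\ell_H-cz(1-z)]-2\alpha .
\end{aligned}
$$
Put $c'=(3c-1)(1-c)/(4c)\ge0$. We claim that
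$$(1-c)z\ell_H-cz(1-z)\ge c'\ell_H-c/4 .$$
Both sides are affine in $\ell_H$. At $\ell_H=0$, the claim is $z(1-z)\le1/4$. At $\ell_H=1$, it is $cz^2-(2c-1)z\ge-(2c-1)^2/(4c)$, which follows by completing the square.

By (3), both $L(z,\pi)$ and $\mathbb E\ell_H=L(1,\pi)$ are at least $u$. Since $1-c-c'=(1-c^2)/(4c)$, we obtain
$$u-L(\phi,\pi)\le\frac u{4c}+\frac{c(1-u)}4+2\alpha .$$
At $c=\sqrt{u/(1-u)}\in[1/2,1]$, the first two terms sum to $G(u)$. Their sum is $1$-Lipschitz in $c$ on $[1/2,1]$, so rounding to the grid costs at most $\alpha$. This proves (4). ∎

### Proof of Lemma 1

Affinity is clear from the definition. Each of the $m+1$ coordinates of $\zeta$ lies in $[-1,1]$. Hence $\|\xi\|_\infty\le2$ and $\|\xi\|_2^2\le m+4\le3m$.

Let $r=\ell-s$ and $Q=(1-d)\big(v-\sum_tp_t\ell_t\big)$. Since $\ell_{o(s)}=v+r_{o(s)}$ and $\ell_H\ge v+r_H$, the left side of the lemma is at most $r_{o(s)}-d\,r_H+Q$. We bound $Q$ in two ways.

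*First bound.* If $v\le1-1/m$, then $Q\le(1-d)v=(1-d)A(v)$. If $v>1-1/m$, use
$$\sum_tp_t\ell_t\ge1-\sum_t(1-\ell_t)\ge1-m(1-v)+\sum_tr_t$$
to get $Q\le(1-d)A(v)-(1-d)\sum_tr_t$.

*Second bound.* If $v\ge1/m$, use
$$(1-d)\sum_tp_t\ell_t\ge\sum_tp_t\ell_t-d\ge v-d+\sum_tp_tr_t$$
to get $Q\le dB(v)-\sum_tp_tr_t$.

If $v<1/m$, note that $(1-d)p_t\ge\max\{0,p_t-d\}\ge w_t(p_t-d)$ and $w_ts_t=v$. Therefore
$$(1-d)\sum_tp_t\ell_t\ge\sum_tw_t(p_t-d)\ell_t=v(1-md)+\sum_tw_t(p_t-d)r_t ,$$
which gives $Q\le dB(v)-\sum_tw_t(p_t-d)r_t$.

Averaging the two bounds with weights $\lambda$ and $1-\lambda$ yields
$$Q\le\lambda(1-d)A(v)+(1-\lambda)dB(v)-\sum_t\zeta_tr_t,$$
which proves the lemma. ∎

### Proof of Theorem 2

*Estimation.* Given the earlier folds, the current forecast is fixed. By (1), for each weight function, $\langle\xi,\Gamma-s\rangle$ is bounded by $6/\eta$ and is $(6/\eta)$-Lipschitz in $(d,p)$. The same holds for the tests $\pm e_{o(s)}$.

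Apply Lemma 3 with a union bound over the folds, the weight functions and these two tests. For large enough $K$, all sampling errors are at most $\alpha$ with probability at least $1-\delta$. The nuisance bias is at most $2\beta\le2\alpha$. On this event, every empirical test value is within $3\alpha$ of $\mathbb E\langle\xi,\ell-s\rangle$.

*Termination.* Whenever an update is made, $\mathbb E\langle\xi,\ell-s\rangle\ge3\alpha$. Clipping cannot increase the distance to $\ell$. Thus $\mathbb E\|\ell-s\|_2^2$ decreases by at least
$$\frac{2\alpha}m\cdot3\alpha-\frac{\alpha^2}{m^2}\cdot3m=\frac{3\alpha^2}m .$$
Its initial value is at most $(m+1)/4\le m/2$. There are at most $m^2/(6\alpha^2)$ updates, so the method stops before the folds run out. Each round uses $O(1/\alpha)$ calls. At termination, every test satisfies $\mathbb E\langle\xi,\ell-s\rangle\le9\alpha$.

*Guarantee.* The tests $\pm e_{o(s)}$ give $|\hat L-\mathbb Ev|\le9\alpha$. For every weight function and every team in $\Phi\times\Pi$, Lemma 1 gives
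$$\hat L-L(\phi,\pi)\le\mathbb E\big[(1-\phi)\lambda(v)A(v)+\phi\,(1-\lambda(v))B(v)\big]+9\alpha.\tag{6}$$

First take $\lambda=\lambda^\circ$. Checking the three ranges of $v$ shows that $\lambda^\circ A=(1-\lambda^\circ)B=g_m$. Since $g_m$ is concave and $1$-Lipschitz, the right side of (6) is at most $g_m(\mathbb Ev)+9\alpha\le g_m(\hat L)+18\alpha$.

Next take $\lambda=\lambda_c$. We have $\lambda_cA\le c^2$. We also have $(1-\lambda_c)B\le(1-c)^2$: the left side is zero for $v\le c^2$, and otherwise it is at most
$$(1-c^2/v)(1-v)=1+c^2-v-c^2/v\le(1-c)^2 .$$
By (5), the grid point nearest to $b$ bounds (6) by $b(1-b)+10\alpha$.

Finally, $A$ and $B$ are at most $1-1/m$. The choices $\lambda_0\equiv0$ and $\lambda_1\equiv1$ therefore give the bounds $(1-1/m)b+9\alpha$ and $(1-1/m)(1-b)+9\alpha$. The last three bounds together give $g_m(b)+10\alpha$. Since $18\alpha\le\epsilon$, the theorem follows. ∎

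### Proof of Lemma 2

Call the execution without $\pi_N$ and $\phi_N$ the *reduced run*. Let $\mathcal E_\Pi$ be the event that restoring $\pi_N$ would change the answer to some policy call made in the reduced run. Define $\mathcal E_\Phi$ in the same way. If neither event occurs, induction on the calls shows that the full and reduced runs agree.

Consider a third run that omits only $\phi_N$. On $\mathcal E_\Pi$, it agrees with the reduced run until the first affected call. That call returns $\pi_N$, which differs from every other listed policy.

In this third run, let $S$ be the set of indices $j$ such that $\pi_j$ is returned and differs from every other listed policy. Then $|S|\le q$. The run depends on $\pi_1,\dots,\pi_N$ only through their unordered set. By the first hypothesis, $\Pr(j\in S)$ is therefore the same for all $j$. Hence
$$\Pr(\mathcal E_\Pi)\le\Pr(N\in S)\le q/N.$$
The same argument applies to $\mathcal E_\Phi$. ∎

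### Proof of Theorem 3

*A common construction.* Treatment $0$ always has reward $1$, and every other treatment has reward $0$. The covariates include a bit $h\sim\operatorname{Bernoulli}(u)$. Fix a rational $\sigma\in[\epsilon/4,\epsilon/3]$. The human chooses treatment $h$ with probability $1-\sigma$ and chooses uniformly otherwise. Thus $\pi_0\ge\epsilon/(4m)$ and $|\ell_H-h|\le\sigma$.

Set $p_1=1-\gamma/u\in[0,1]$. Set $p_0=\max\{u,1/2\}$ in case (A) and $p_0=u$ in case (B). Then
$$\gamma\le(1-u)p_0,\qquad\gamma^2\le u(1-u)\,p_0(1-p_0).\tag{7}$$
Both are equalities when $p_0=u$. In the remaining case, $u<1/2=p_0$, and they follow from $G(u)\le\frac12\sqrt{u(1-u)}\le(1-u)/2$.

Suppose a policy assigns treatment $D'\in\{0,1\}$, where $D'\sim\operatorname{Bernoulli}(p_h)$ given $h$. Suppose a router outputs the bit $D$. Up to an error of $\sigma$, the team loss is $\mathbb E[Dh+(1-D)D']$, which takes the following values.

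| Router bit | Value |
|---|---|
| $D=D'$ | $u-\gamma$ |
| $D\equiv1$ | $u$ |
| $D\equiv0$ | $u-\gamma+(1-u)p_0$ |
| $D$ an independent copy of $D'$ given $h$ | $u-\gamma^2/u+(1-u)p_0(1-p_0)$ |

By (7), the last three values are at least $u$. In case (B) we have $p_0=p_1=u$, so the team in the first row has deferral rate $u$.

*Part 1.* We use the hardness of Label Cover (Arora et al. 1998, Raz 1998). An instance is a bipartite multigraph $(U,V,E)$ with a map $\tau_e:[R]\to[R]$ for each edge. Labelings $k:U\to[R]$ and $k':V\to[R]$ satisfy $e=(i,j)$ if $\tau_e(k'(j))=k(i)$. For every $\sigma>0$ there is a constant $R$ for which it is NP-hard to distinguish these two cases:

- some labeling satisfies every edge;
- every labeling satisfies at most a fraction $\sigma$ of the edges.

Given such an instance, generate $X=(i,j,h,a,a')$ as follows. Draw an edge $e=(i,j)$ uniformly, and draw $h$ independently. Draw $a_1,\dots,a_R$ independently from $\operatorname{Bernoulli}(p_h)$, and set $a'_l=a_{\tau_e(l)}$.

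Replace the constants $u,p_0,p_1$ in this law by rationals close enough that the table entries and the deferral rate change by at most $\sigma$. The support has at most $2^{R+1}|E|$ points, so the population can be written down in polynomial time.

A labeling specifies a pair of segmented stumps, and every team without a constant router arises in this way. Conditional on a satisfied edge, the first row of the table applies. Conditional on an unsatisfied edge, the fourth row applies. Constant routers fall under the second and third rows.

A labeling that satisfies every edge therefore gives a good team. If no labeling satisfies more than a fraction $\sigma$, every team has loss at least $u-3\sigma\ge u-\epsilon$.

*Part 2.* Let $X=(h,i)$, with $i$ uniform on $[M]$ and independent of $h$. Independently at every point, draw the bits $\pi_1,\dots,\pi_N,\phi_1,\dots,\phi_{N-1}$ independently from $\operatorname{Bernoulli}(p_h)$. Set $\phi_N=\pi_N$ as bits, and add the constant routers.

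Take $M$ large. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$, all team losses and deferral rates are within $\sigma$ of their expectations. On this event, $(\phi_N,\pi_N)$ is good and every team in the reduced classes has loss at least $u-\epsilon$.

The data are independent of the classes, so Lemma 2 applies. In the reduced run, a proper algorithm outputs a team from the reduced classes. Thus, with probability at least $1-2q/N-\epsilon$, a good team exists and $\hat L\ge u-\epsilon$. Averaging over the classes that contain a good team gives a fixed instance with the stated property. ∎

### Proof of Theorem 4

*The instance.* Let $\bar u$ be the point of $[1/m,1-1/m]$ nearest to $u$. Set
$$\iota=\mathbb 1[u>\bar u],\qquad\rho=\frac{g_m(u)}{\bar u(1-\bar u)} .$$
According as $u$ lies below, inside or above that interval, $\rho$ equals $mu$, $1$ or $m(1-u)$. In every case, $\rho\in(0,1]$ and $\rho\bar u+(1-\rho)\iota=u$.

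Let $\mathcal X=\{0,1,\dots,M\}$, with mass $1-\rho$ at $0$ and mass $\rho/M$ at each other point. At $0$, every treatment has loss $\iota$, every $\phi_j$ equals $\iota$, and every $\pi_j$ with $j\ge1$ assigns treatment $0$.

Independently at each $x\ge1$, make the following independent draws.

- Choose an ordered pair of distinct treatments uniformly, called *harmful* and *safe*. Give them losses $1$ and $0$. If $m\ge3$, give every other treatment loss $(m\bar u-1)/(m-2)\in[0,1]$.
- Draw each of $\phi_1(x),\dots,\phi_N(x)$ from $\operatorname{Bernoulli}(\bar u)$.
- Draw each of the treatments $\pi_1(x),\dots,\pi_{N-1}(x)$ uniformly.

Let $\pi_N(x)$ be the harmful treatment if $\phi_N(x)=1$, and the safe treatment otherwise. Add the two constant routers and the $m$ constant treatments to the classes. Outcomes are Bernoulli with means $1-\ell_t(x)$, and the human chooses uniformly.

At each $x\ge1$, the treatment losses sum to $m\bar u$. This includes $m=2$, where $\bar u=1/2$. Hence $\ell_H(x)=\bar u$.

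*The hidden team.* At $x\ge1$, the pair $(\phi_N,\pi_N)$ has loss $\bar u\,\phi_N(x)$. Its expected total loss is
$$\rho\bar u^2+(1-\rho)\iota=u-g_m(u),$$
and its expected deferral rate is $u$. By Hoeffding's inequality, property 2 holds with probability tending to one as $M\to\infty$.

*Each component is hidden.* The router $\phi_N$ is independent of all losses, and hence of the data.

The treatment $\pi_N(x)$ is uniform given either value of $\phi_N(x)$, so these two variables are independent. Since $\ell_{\pi_N(x)}(x)=\phi_N(x)$,
$$\mathbb E[\ell_t(x)\mid\pi_N(x)=t]=\bar u .$$
Given $\pi_N(x)=t$, the other $m-1$ treatments are symmetric, and all $m$ losses sum to $m\bar u$. Each other treatment therefore also has conditional mean loss $\bar u$. Outcomes are binary and $T$ is drawn independently, so a single record $(T,Y)$ at $x$ is independent of $\pi_N(x)$.

With probability at least $1-n^2/M$, no point $x\ge1$ occurs twice in the sample. Condition on any such sequence $X_1,\dots,X_n$. Independence across points then gives both hypotheses of Lemma 2. The algorithm's output thus agrees with that of the reduced run with probability at least $1-2q/N$.

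*The reduced run gains nothing.* Its output depends only on the data, the coins, and the policies and routers with index below $N$. It is therefore independent of the losses at unsampled points $x\ge1$.

Given this output, its losses at those points are independent and lie in $[0,1]$. Each has mean $\bar u$, because every treatment and the human have that mean. At $x=0$ its loss is $\iota$. By Hoeffding's inequality, its total loss is at least $u-n/M-\epsilon/2$, except with probability at most $e^{-M\epsilon^2/2}$.

Choose $M$ so large that $n/M\le\epsilon/2$ and the failure probabilities other than $2q/N$ sum to at most $\epsilon$. Then, with probability at least $1-2q/N-\epsilon$, property 2 holds and $\hat L\ge u-\epsilon$. Averaging over the instances that satisfy property 2 yields a fixed instance with all three properties. ∎
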